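Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Doubly logarithmic regret of two-point gradient-free methods for deterministic piecewise smooth strongly convex problems

**Abstract**

Two-point methods minimize a nonsmooth strongly convex function of $n$ variables with average regret $O(n\ln N/N)$ over $N$ steps. We study how far the logarithm can be reduced when the objective is not random. Let the objective be a quadratic regularizer plus a maximum of at most $n$ smooth convex Lipschitz functions whose curvature does not exceed that of the regularizer. For large $n$ and $n^{1.1}\le N\le n^3$, we prove that the minimax regret lies between $n\ln\ln N/N$ and $n(\ln\ln N)^2/N$, up to constants. The lower bound holds for all randomized methods, even with exact values. The upper bound tolerates polynomially small non-random noise. With exact subgradients, the minimax regret for the same class and horizons has order $\ln N/N$, so in that model the logarithm cannot be reduced.

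**Keywords:** gradient-free methods, regret, lower bounds, strong convexity, noise, superconcentration.

## 1. Introduction

This article concerns the logarithmic factor in regret bounds for strongly convex problems with a two-point oracle (see [1–4] for this oracle). Bayandina, Gasnikov, Guliev and Lagunovskaya [1] derive the bound $O(n\ln N/N)$ from the bound $O(\ln N/N)$ for mirror descent, and ask whether the logarithm can be removed. For random realizations with observed gradients it cannot, for a statistical reason [5]. That argument does not apply to a fixed nonsmooth function. We show that for fixed functions the answer depends on the oracle. With subgradients the whole logarithm is necessary. With function values a double logarithm is necessary, and its square suffices for well-conditioned functions with polynomially many smooth pieces. These statements concern horizons polynomial in the dimension.

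Section 2 describes the problem, states the bounds and compares them with earlier work.

Section 3 constructs a random function that is hard at many accuracies at once and proves the lower bounds.

Section 4 smooths the problem and shows that the gradient of the smoothed function can be estimated with logarithmically fewer values than the usual variance bound requires.

Section 5 builds a method around this estimate and proves the upper bound.

## 2. Interpretation of the problem and the bounds obtained

We borrow from [1] the picture of a couple of optimizers. Each day both partners choose a strategy, suffer its loss and tell each other what they observed. On our planet the conditions never change, and the loss is one unknown function

$$f(x)=\frac{\gamma}{2}\|x\|^2+\varphi(x).$$

Here $\varphi:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz, and $\|\cdot\|$ is the Euclidean norm. The set $Q$ of strategies is either $\mathbb R^n$ or the ball $\|x\|\le 3M/\gamma$. Both contain the global minimizer, and our results hold for both. On the ball $f$ is $4M$-Lipschitz, so this is a special case of the setting of [1].

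A partner who chooses $x$ observes $f(x)$ with an arbitrary error of size at most $\delta$. The choices may be randomized and may depend measurably on all earlier observations. The regret of a partner who chooses $x^1,\dots,x^N$ is

$$\mathrm{Regret}=E\Big[\frac1N\sum_{t=1}^N f(x^t)\Big]-f_*,\qquad f_*=\min f .$$

For $m\ge16$ and $\kappa\ge1$, write $f\in\mathcal F(m,\kappa)$ if for every $x$ there is a set $A_x$ of at most $m$ vectors of norm at most $M$ such that

$$\operatorname{dist}(g,\operatorname{conv}A_x)\le\kappa\gamma\|y-x\|\quad\text{for all } y \text{ and all } g\in\partial\varphi(y). \tag{1}$$

The couple knows $M,\gamma,m,\kappa$, but not the sets $A_x$. Two examples are:

- $\varphi$ is a maximum of $m$ convex $M$-Lipschitz functions with $\kappa\gamma$-Lipschitz gradients. Take for $A_x$ their gradients at $x$.
- $\varphi$ is an average of $m/2$ convex 1-Lipschitz losses of linear forms $\langle a_i,x\rangle$ with $\|a_i\|\le M$, as in a support vector machine. Take $A_x=\{\pm a_i\}$.

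Below, $c$ and $C$ are positive absolute constants that may change from line to line. For the class $\mathcal F(n,1)$, large $n$, $n^{1.1}\le N\le n^3$ and $\delta\le M^2/(\gamma n^2N^2)$, Theorems 1 and 2 show that the best regret that can be guaranteed to both partners satisfies

$$c\,\frac{nM^2\ln\ln N}{\gamma N}\ \le\ \mathrm{Regret}\ \le\ C\,\frac{nM^2(\ln\ln N)^2}{\gamma N}. \tag{2}$$

If the partners observe exact values and subgradients, the best regret has order $M^2\ln N/(\gamma N)$, by Theorem 1 and formula (17) of [1]. Thus losing the subgradient costs a factor $o(n)$ on this class.

The closest lower bounds concern a single prescribed accuracy. Kerger [6] proved that deterministic methods need $\Omega(n^2/\ln n)$ exact values for Lipschitz convex minimization to relative accuracy of order $n^{-1/2}$. Zhang, Zhang, Qi and Lin [7] proved that randomized methods need $\Omega(nk/\ln k)$ values for relative accuracy of order $k^{-1/2}$, $k\le n$; see also [8]. One accuracy alone contributes at most order $n$ to the total regret in our problem. The growing factor in (2) requires one function that is hard at all scales. We also show that for $\mathcal F(n,1)$ a logarithm in the denominator of the query complexity is really present (see the Corollary in Section 5).

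Two gaps remain. The two sides of (2) differ by a factor $\ln\ln N$. For arbitrary Lipschitz $\varphi$ our lower bounds apply, but we do not improve the upper bound of [1].

We use two standard facts.

**(G1)** [10] Let $u$ be a standard Gaussian vector, possibly conditioned on a convex set of positive measure. If $h$ is 1-Lipschitz, then $\operatorname{Var}h(u)\le1$ and $\mathbb P(|h(u)-Eh(u)|>t)\le2e^{-t^2/2}$.

**(G2)** [11] A polynomial $h$ of degree at most $d$ in a standard Gaussian vector satisfies $\|h\|_{L_p}\le(p-1)^{d/2}\|h\|_{L_2}$ for $p\ge2$.

The substitution $f(x)=(M^2/\gamma)f_1(\gamma x/M)$ preserves $m$ and $\kappa$. We may therefore fix convenient values of $M$ and $\gamma$ in each proof.

## 3. A function that is hard at every scale

The building block is a maximum of random linear forms, an idea going back to [9]. For values, the first lemma is a form of the single-accuracy bound of [6, 7]. We give a short proof that covers both oracles. Put $b=1$ for the value oracle and $b=n$ for the subgradient oracle.

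**Lemma 1 (cf. [6, 7]).** *Let $a_1,\dots,a_k$ be independent $N(0,I/n)$ vectors, and let $s=k^{-1/2}\sum_i a_i$. An observer adaptively chooses $v_1,\dots,v_T$ in the unit ball. After choosing $v_t$, the observer learns the least index $i_t$ maximizing $\langle a_i,v_t\rangle$, together with the number $\langle a_{i_t},v_t\rangle$ if $b=1$, or the vector $a_{i_t}$ if $b=n$. If $T(b+\ln k)\le10^{-6}nk$, then*

$$\mathbb P\Big(\max_t|\langle s,v_t\rangle|>0.01\Big)\le\frac14+2Te^{-n/80000}.$$

*Proof.* We may assume that the observer is deterministic and that its rule is defined on all formal histories. Let $G=\sqrt n\,(a_1,\dots,a_k)$, a standard Gaussian vector, and let $H$ be the full history.

For $\iota\in\{1,\dots,k\}^T$, let $H_\iota$ be the history obtained when step $t$ reports the index $\iota_t$ and its number or vector, whether or not this index is the maximizer. Then $H_\iota$ consists of $bT$ adaptive linear measurements of $G$. Let $P_\iota$ project onto their span. Orthogonalizing the measurements one at a time shows two things:

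- $\|P_\iota G\|^2$ is stochastically dominated by $\chi^2_{bT}$.
- Given $H_\iota$, the vector $(I-P_\iota)G$ is standard Gaussian in the complementary subspace.

Each measurement involves only one $a_i$, so the $a_i$ are independent given $H_\iota$.

The true indices equal $\iota$ exactly when $\langle a_i,v_t\rangle\le\langle a_{\iota_t},v_t\rangle$ for all $i,t$, with strict inequality for $i<\iota_t$. Here $v_t$ and the right-hand sides are read from $H_\iota$. On this event $H=H_\iota$. Given $H_\iota$, the event confines each $a_i$ to a convex set. Consequently, given $H$, the $a_i$ are still independent, and $G$ satisfies (G1) on its affine support.

Fix a Borel version $\bar G(H)$ of $E[G\mid H]$ and put $w_\iota=\bar G(H_\iota)/3$. Then

$$Z_\iota:=\langle w_\iota,G\rangle-\tfrac32\|w_\iota\|^2\le\tfrac14\|P_\iota G\|^2+\langle w_\iota,(I-P_\iota)G\rangle-\tfrac12\|w_\iota\|^2 .$$

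Conditioning on $H_\iota$ gives $Ee^{Z_\iota}\le2^{bT/2}$. Therefore

$$\tfrac16E\|\bar G(H)\|^2=EZ_{(i_1,\dots,i_T)}\le\ln\sum_\iota Ee^{Z_\iota}\le T(b+\ln k).$$

For $i\ne i'$, conditional independence gives $E\langle E[a_i|H],E[a_{i'}|H]\rangle=E\langle a_i,a_{i'}\rangle=0$. Hence

$$E\|E[s|H]\|^2=\frac{E\|\bar G(H)\|^2}{nk}\le6\cdot10^{-6},$$

and $\|E[s|H]\|>0.005$ with probability at most $1/4$. Each $v_t$ is determined by $H$. By (G1), $|\langle s-E[s|H],v_t\rangle|>0.005$ with probability at most $2e^{-n/80000}$. A union bound finishes the proof. ∎

We now nest such blocks. Take $\gamma=1$, $M=2$ and $n$ large. Put

$$k_j=10^{4j},\qquad \ell_j=\frac1{10\sqrt{k_j}},\qquad j=1,\dots,J,\qquad\text{where }k_J\le\sqrt n .$$

Let $a_{ji}$, $1\le i\le k_j$, be independent $N(0,I/n)$ vectors. Define

$$s_j=k_j^{-1/2}\sum_i a_{ji},\qquad c_1=0,\qquad c_{j+1}=c_j-\ell_js_j,\qquad \rho_j(x)=\sqrt{\ell_j^2+\|x-c_j\|^2},$$

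$$f_j(x)=\tfrac12\|x-c_j\|^2+\max_i\langle a_{ji},x-c_j\rangle+\ell_j\rho_j(x),\qquad f=\max_{j\le J}f_j. \tag{3}$$

The subgradient oracle returns the gradient of the lexicographically first active piece $(j,i)$. The term $\ell_j\rho_j$ hides the later blocks even from distant queries.

Let $\mathcal G$ be the event that, for all indices,

$$\|a_{ji}\|,\ \|s_j\|\le1.02,\qquad\langle a_{ji},s_j\rangle\ge6\ell_j,\qquad|\langle a_{ji},s_l\rangle|\le\ell_J\quad(l\ne j).$$

Given $a_{ji}$, these inner products are Gaussian with means $10\ell_j\|a_{ji}\|^2$ and $0$, and variances at most $\|a_{ji}\|^2/n$. Since $\ell_J\ge n^{-1/4}/10$, we have $\mathbb P(\mathcal G)\to1$ as $n\to\infty$.

On $\mathcal G$ we have $\|c_l-c_j\|\le1.04\,\ell_j$ for $l>j$. Thus $f-\frac12\|\cdot\|^2$ is a maximum of at most $n$ convex 2-Lipschitz functions with 1-Lipschitz gradients, and $f\in\mathcal F(n,1)$.

**Lemma 2.** *On $\mathcal G$, suppose that a point $x$ satisfies*

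$$|\langle s_j,x-c_j\rangle|\le0.01\|x-c_j\|,\qquad\langle a_{li},x-c_l\rangle\le0.05\,\ell_J\|x-c_l\|\quad\text{for all }l>j\text{ and all }i. \tag{4}$$

*Then $f_l(x)<f_j(x)$ for all $l>j$, and $f(x)-f_*\ge0.9\,\ell_j^2$.*

*Proof.* For every $l$ and $i$, the event $\mathcal G$ gives $\langle a_{li},c_{J+1}-c_l\rangle\le-5\ell_l^2$. Hence $f_l(c_{J+1})\le(0.55-5+1.45)\ell_l^2<0$, so $f_*<0$.

Write $x'=x-c_j$ and $\rho=\rho_j(x)$. A maximum is at least the corresponding average, so

$$f_j(x)-\tfrac12\|x'\|^2\ge10\ell_j\langle s_j,x'\rangle+\ell_j\rho\ge0.9\,\ell_j\rho .$$

This proves the second claim.

For $l>j$, put $e=c_j-c_l=\sum_{j\le q<l}\ell_qs_q$. Then

$$f_l(x)-\tfrac12\|x'\|^2=\langle x',e\rangle+\tfrac12\|e\|^2+\max_i\langle a_{li},x-c_l\rangle+\ell_l\rho_l(x).$$

We have $\|x-c_l\|\le\rho_l(x)\le2\rho$. By (4) and $\mathcal G$, the four terms are at most $0.03$, $0.55$, $0.1$ and $0.02$ times $\ell_j\rho$, respectively. Their sum is less than $0.9\,\ell_j\rho$. ∎

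**Theorem 1.** *Let $\delta=0$. For every strategy of the couple there is $f\in\mathcal F(n,1)$ for which each partner has*

$$\mathrm{Regret}\ge c\,\frac{nM^2}{\gamma N}\,\ln\ln\min\{n,N/n\}\quad\text{with the value oracle},$$

$$\mathrm{Regret}\ge c\,\frac{M^2}{\gamma N}\,\ln\min\{n,N\}\quad\text{with the subgradient oracle},$$

*provided that the respective minimum is at least $C$.*

*Proof.* Let $\nu=\min\{n,bN/n\}$, and take the largest $J$ with $k_J\le\sqrt\nu$. Then $J\ge c\ln\nu$. Put

$$T_j=\Big\lfloor\frac{10^{-6}nk_j}{2(b+\ln k_j)}\Big\rfloor .$$

These numbers satisfy $2T_{j-1}\le T_j$ and $T_J\le N$.

Fix $j$ and run the strategy for $T_j$ days on the truncated function $\max_{l\le j}f_l$. Given the blocks $l<j$, the observer of Lemma 1 can simulate this run by querying the normalized vectors $x-c_j$, or zero if $x=c_j$. Hence the first condition in (4) holds at all $2T_j$ points with probability at least $3/4-o(1)$.

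For $l>j$, each vector $x-c_l$ of this run is independent of block $l$. Each inequality in the second condition therefore fails with probability at most $e^{-c\sqrt n}$. There are at most $n^3$ such inequalities.

So with probability at least $1/2$, the event $\mathcal G$ holds and all points of the run satisfy (4). By Lemma 2 and induction on time, the run on $f$ is then identical to the truncated run. Let $\Delta_t$ be the smaller of the two partners' values of $f-f_*$ on day $t$ of the run on $f$. We obtain

$$E[\mathbf 1_{\mathcal G}\Delta_t]\ge\frac1{250k_j}\qquad\text{for }t\le T_j. \tag{5}$$

The same random function serves for every $j$. Summing (5) over $T_{j-1}<t\le T_j$ and over $j$ gives

$$E\Big[\mathbf 1_{\mathcal G}\sum_{t\le N}\Delta_t\Big]\ge\sum_{j=2}^J\frac{T_j}{500k_j}\ge c\sum_{j=2}^J\frac n{b+10j}.$$

This is at least $cn\ln J$ for $b=1$, and at least $cJ$ for $b=n$. Some realization of (3) in $\mathcal G$ attains this bound. ∎

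## 4. Smoothing the problem and estimating its gradient

From now on $M=\gamma=1$ and $n\ge16$. The regularizer is known, so we observe $\varphi$ with error at most $\delta$. Let $B$ be the unit ball, $\Pi$ the projection onto $B$, and $u$ a standard Gaussian vector. For $0<\varepsilon\le1/2$, put

$$\sigma=\varepsilon/\sqrt n,\qquad\varphi_\sigma(x)=E\varphi(x+\sigma u),\qquad F=\tfrac12\|\cdot\|^2+\varphi_\sigma,\qquad F_*=\min F.$$

Then $F$ is 1-strongly convex, and

$$f\le F\le f+\varepsilon,\qquad Ef(x+\sigma u)=F(x)+\varepsilon^2/2. \tag{6}$$

The identity $\nabla^2\varphi_\sigma(x)=\sigma^{-1}E[\nabla\varphi(x+\sigma u)u^T]$ gives

$$\nabla^2\varphi_\sigma\preceq I/\sigma,\qquad\nabla^2F\preceq LI\ \text{ with }L=2\sqrt n/\varepsilon,\qquad\operatorname{tr}\nabla^2F\le2n/\varepsilon. \tag{7}$$

Outside $B$, the function $F$ increases along rays from the origin. Hence $F(\Pi x)\le F(x)$, and the minimizer $x_F$ lies in $B$. On $B$, the function $F$ is 2-Lipschitz.

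Fix $x\in B$ and write $\Phi(u)=\varphi(x+\sigma u)/\sigma$. For an orthogonal projector $P$, define

$$D_P(u)=\tfrac12\big(\Phi(u)-\Phi(u-2Pu)\big),\qquad X_P=D_P(u)\,Pu .$$

Computing $X_P$ takes one day, and both query points are distributed as $x+\sigma u$. The case $P=I$ is the usual symmetric difference (cf. [4]).

**Lemma 3.** *We have $EX_P=P\nabla\varphi_\sigma(x)$, $ED_P^2\le1$ and $E\|X_P\|^2\le2\operatorname{rank}(P)\,ED_P^2+4$.*

*Proof.* Reflection invariance gives $EX_P=E[\Phi(u)Pu]$, which equals $PE\nabla\Phi$ by Gaussian integration by parts. The function $D_P$ is 1-Lipschitz and has mean zero, so (G1) gives $ED_P^2\le1$. Integrating by parts again,

$$E\|X_P\|^2=\operatorname{rank}(P)ED_P^2+2E\langle\nabla D_P,X_P\rangle\le\operatorname{rank}(P)ED_P^2+\tfrac12E\|X_P\|^2+2.\qquad∎$$

The cost of a step with $X_I$ is governed by the trace of the Hessian. For smooth problems this effect is exploited in [14].

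**Lemma 4.** *For every $y\in\mathbb R^n$ and $h>0$,*

$$EF\big(y-h(X_I-EX_I)\big)\le F(y)+Ch^2n\ln n/\varepsilon .$$

*Proof.* By Jensen's inequality, replacing $EX_I$ with an independent copy of $X_I$ can only increase the left-hand side. The resulting difference is symmetric. Convexity then bounds the expectation by $EF(y+2h\zeta X_I)$, where $\zeta$ is an independent random sign.

For fixed $u$, the function $t\mapsto E_\zeta F(y+t\zeta u)-F(y)$ is nonnegative, nondecreasing in $|t|$, and at most $Lt^2\|u\|^2/2$. Split according to whether $|D_I|\le\theta:=\sqrt{2\ln n}$. The expected increase is at most

$$EF(y+2h\theta u)-F(y)+2Lh^2E\big[D_I^2\|u\|^2\mathbf 1_{|D_I|>\theta}\big].$$

By the heat equation and the trace bound in (7), the first difference is at most $4h^2\theta^2n/\varepsilon$. By (G1) and the Cauchy–Schwarz inequality, the last expectation is at most $Cne^{-\theta^2/4}=C\sqrt n$. ∎

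Next we show that $D_P$ is small when the gradient has no dominant direction in the range of $P$. This is a form of superconcentration, and the use of hypercontractivity for such bounds is classical [12]. It is the only place where (1) is needed.

**Lemma 5.** *Let $f\in\mathcal F(m,\kappa)$, $\Sigma=E[\nabla\Phi\nabla\Phi^T]$ and $\eta=\|P\Sigma P\|_{\rm op}$. For every integer $d\ge1$ and every $p\ge2$,*

$$ED_P^2\le\frac1d+\kappa\varepsilon+m^{1/p}p^{d/2}\sqrt\eta .$$

*Proof.* Choose orthonormal coordinates adapted to $P$, and let $\hat\Phi_\beta$ be the coefficients of $\Phi$ in the orthonormal Hermite basis. Write $|\beta|$ for the total degree, and $|\beta|_P$ for the degree in the coordinates of the range of $P$. Then

$$ED_P^2=\sum_{|\beta|_P\text{ odd}}\hat\Phi_\beta^2,\qquad\sum_\beta|\beta|\hat\Phi_\beta^2=E\|\nabla\Phi\|^2\le1 .$$

Let $q(u)$ be the orthogonal projection of $P\nabla\Phi$ onto vector polynomials of degree at most $d-1$. Since $E\|q\|^2=\sum_{|\beta|\le d}|\beta|_P\hat\Phi_\beta^2$, we get

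$$ED_P^2\le1/d+E\|q\|^2 .$$

By (1), the Cauchy–Schwarz inequality and $E\|q\|^2\le1$,

$$E\|q\|^2=E\langle\nabla\Phi,q\rangle\le E\max_{a\in A_x}\langle a,q\rangle+\kappa\sigma E[\|u\|\|q\|]\le m^{1/p}\max_{a\in A_x}\|\langle a,q\rangle\|_{L_p}+\kappa\varepsilon .$$

Finally, $\|\langle a,q\rangle\|_{L_2}^2\le E\langle Pa,\nabla\Phi\rangle^2\le\eta$. Apply (G2). ∎

We make $\eta$ small by removing the span of a few sampled gradients, as in the method of active subspaces [13]. Put

$$\lambda=\ln\frac1\varepsilon,\quad p=2+\frac{160\ln m}{\lambda},\quad d=\Big\lfloor\frac{\lambda}{160\ln p}\Big\rfloor,\quad r=\lceil\varepsilon^{-1/16}\rceil,\quad K=r^2. \tag{8}$$

Call $\varepsilon$ *fine* if

$$d\ge1,\qquad K\le\sqrt n/16,\qquad K^3\varepsilon\kappa\ln n\le1/4. \tag{9}$$

Assume that $\delta\le4\varepsilon^2/n^2$. The computed value of any $X_P$ then differs from its exact value by a vector of expected norm at most $\delta\sqrt n/\sigma\le4\varepsilon$.

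**Lemma 6.** *Let $f\in\mathcal F(m,\kappa)$, let $\varepsilon$ be fine, and let $\delta\le4\varepsilon^2/n^2$. In a fixed number of days, at most $CnK/d$, the couple can compute a vector $\hat g$ satisfying*

$$E\hat g=\nabla F(x),\qquad E\|\hat g-\nabla F(x)\|^2\le C/K,$$

*up to an error of expected norm at most $8\varepsilon$. Each query has expected loss at most $F(x)+C\varepsilon$.*

*Proof.* Draw $r$ independent points $y=x+\sigma u$. At each of them, approximate $g=\nabla\varphi(y)$ by the vector $\tilde g$ of $n$ forward coordinate differences with step $\mu=\sigma/(nr)$.

Without noise, the error in each coordinate is nonnegative by convexity, and has mean at most $\mu/(2\sigma)$ by (7). Hence

$$E\|\tilde g-g\|\le\frac{n\mu}{2\sigma}+\frac{2\sqrt n\,\delta}{\mu}\le\frac1{2r}+8r\varepsilon\le\frac3r .$$

Let $P$ project onto the orthogonal complement of the $r$ vectors $\tilde g$, and let $\hat\Sigma$ be the average of the $r$ matrices $gg^T$. We have $E\|\Sigma-\hat\Sigma\|_{\rm Frob}^2\le1/r$ and $\|Pg\|^2\le\|Pg\|\le\|\tilde g-g\|$. Therefore

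$$E\eta\le r^{-1/2}+3/r,\qquad E\sqrt\eta\le2\varepsilon^{1/64}.$$

By (8), $m^{1/p}\le\varepsilon^{-1/160}$ and $d\le p^d\le\varepsilon^{-1/160}\le r$. In particular $d\,m^{1/p}p^{d/2}\le\varepsilon^{-1/64}$. Lemma 5 and (9) now give $ED_P^2\le4/d$, where the expectation includes the choice of $P$.

Let $\hat g$ be the sum of $x$, an average of $\lceil nK/d\rceil$ fresh copies of $X_P$, and an average of as many fresh copies of $X_{I-P}$. Given $P$, this vector is unbiased. By Lemma 3 its variance is at most

$$\frac{8n/d+2r+8}{nK/d}\le\frac CK,$$

because $rd\le K\le n$. The number of days is $nr+2\lceil nK/d\rceil\le CnK/d$. The bound on the losses follows from (6) and $\mu\le\varepsilon$. ∎

## 5. A method with cheap and accurate steps

The saving in Lemma 6 appears only when many days are spent at one point. Such an estimate must be used for a long step, and a long step normally requires a small gradient. We use the linear coupling of gradient and mirror steps [15], with one change. The gradient step is split into $n$ cheap steps, which Lemma 4 controls. Only the mirror step uses the accurate estimate.

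**Lemma 7.** *Let $f\in\mathcal F(m,\kappa)$, $x\in B$ and $\delta\le4\varepsilon^2/n^2$. Put $d_*=d$ if $\varepsilon$ is fine, and $d_*=1$ otherwise. There is a phase of fixed duration, between $1/\varepsilon$ and $Cn/(d_*\varepsilon)$ days, that returns $x'\in B$ with*

$$Ef(x')-f_*\le\tfrac14\big(f(x)-f_*\big)+C\varepsilon .$$

*Each partner's average regret during the phase obeys the same bound.*

*Proof.* Let $g_t$ denote the cheap estimate $y_t+X_I$, computed at $y_t$.

*Suppose that $\varepsilon$ is not fine.* Make $\lceil4n/\varepsilon\rceil$ steps $y_{t+1}=\Pi(y_t-\varepsilon g_t/n)$ from $y_0=x$. By Lemma 3, $E\|g_t\|^2\le Cn$. Expanding $\|y_{t+1}-x_F\|^2$ and summing bounds the average of $EF(y_t)-F_*$ by

$$\tfrac18\|x-x_F\|^2+C\varepsilon\le\tfrac14(F(x)-F_*)+C\varepsilon .$$

The oracle errors add $C\varepsilon$, since $\frac12\|\Pi(\cdot)-x_F\|^2$ is 2-Lipschitz. Return the average of the $y_t$ and use (6).

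*Suppose that $\varepsilon$ is fine.* Put $\alpha=K\varepsilon$. By (7) and (9), $\alpha\le1/4$ and $L\alpha/n\le1/8$. Starting from $y=z=x$, repeat the following cycle $S=\lceil8/\alpha\rceil$ times.

1. Put $y_0=y$. For $t=0,\dots,n-1$, put
$$y_{t+1}=\Pi\Big(y_t-\frac\alpha n(y_t-z)-\frac{2\alpha^2}n g_t\Big).$$
2. Choose $\tau$ uniformly from $\{0,\dots,n-1\}$, and compute $\hat g$ at $y_\tau$ by Lemma 6.
3. Replace $(y,z)$ by $y^+=y_n$ and $z^+=\Pi\big(z-\alpha(\hat g+z-y_\tau)\big)$.

Condition on $(y,z)$ and write $w_t=\nabla F(y_t)$. The functions $F\circ\Pi$ and $\frac12\|\Pi(\cdot)-x_F\|^2$ are 2-Lipschitz. The oracle errors thus add at most $C\alpha\varepsilon$ to each of the inequalities (10) and (11) below, and we may calculate with the exact estimates.

In each cheap step, drop the projection. Apply Lemma 4 with $h=2\alpha^2/n$ to the random part of the step, and $L$-smoothness to its mean. The second-order term of the mean is at most

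$$\frac{L\alpha^2}{n^2}\|y_t-z\|^2+\frac{4L\alpha^4}{n^2}\|w_t\|^2\le\frac1n\Big(\frac\alpha8\|y_t-z\|^2+\alpha^2\|w_t\|^2\Big).$$

Over the $n$ steps, Lemma 4 contributes $C\alpha^4\ln n/\varepsilon=C\alpha\varepsilon\cdot K^3\varepsilon\ln n\le C\alpha\varepsilon$. Summing over $t$ gives

$$EF(y^+)\le F(y)+E\Big[\alpha\langle w_\tau,z-y_\tau\rangle-\alpha^2\|w_\tau\|^2+\frac\alpha8\|z-y_\tau\|^2\Big]+C\alpha\varepsilon. \tag{10}$$

For the accurate step, strong convexity gives

$$\langle w_\tau+z-y_\tau,\,z-x_F\rangle\ge F(y_\tau)-F_*+\langle w_\tau,z-y_\tau\rangle+\tfrac12\|z-y_\tau\|^2 .$$

Expand the squared distance, and use Lemma 6 and $\alpha^2/K=\alpha\varepsilon$. This yields

$$\begin{aligned}\tfrac12E\|z^+-x_F\|^2\le{}&\tfrac12\|z-x_F\|^2-\alpha E[F(y_\tau)-F_*]+C\alpha\varepsilon\\&+E\Big[-\alpha\langle w_\tau,z-y_\tau\rangle+\alpha^2\|w_\tau\|^2-\Big(\frac\alpha2-\alpha^2\Big)\|z-y_\tau\|^2\Big].\end{aligned}\tag{11}$$

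Add (10) and (11). The terms containing $w_\tau$ cancel, and the coefficient of $\|z-y_\tau\|^2$ is negative. Hence $V=F(y)-F_*+\frac12\|z-x_F\|^2$ satisfies

$$EV^+\le V-\alpha E[F(y_\tau)-F_*]+C\alpha\varepsilon .$$

Initially $V\le2(F(x)-F_*)$. So the average of $EF(y_\tau)-F_*$ over the $S$ cycles is at most $\frac14(F(x)-F_*)+C\varepsilon$.

Return the average of the points $y_\tau$. Convexity and (6) give the required error bound. Since $\tau$ is uniform, the average expected loss on both the cheap and the accurate days of a cycle is at most $EF(y_\tau)+C\varepsilon$. This gives the regret bound. The duration is at most $S(n+CnK/d)\le Cn/(d\varepsilon)$, and at least $Sn\ge1/\varepsilon$. ∎

Running the phases one after another gives the main upper bound.

**Theorem 2.** *Let $16\le n\le N\le n^3$, $m\ge16$, $\kappa\ge1$ and $\delta\le M^2/(\gamma n^2N^2)$. There is a strategy of the couple, using only function values, such that for every $f\in\mathcal F(m,\kappa)$ each partner has*

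$$\mathrm{Regret}\le C\,\frac{nM^2}{\gamma N}\big(\ln\ln m\cdot\ln\ln N+\ln\kappa\big).$$

*Proof.* Start at $0$, where $f(0)-f_*\le1/2$. Run the phases of Lemma 7 with $\varepsilon_j=2^{-j}$, $j=1,2,\dots$, each from the output of the previous one, and stop after day $N$. Phase $j$ can start only if $2^{j-1}\le N$. Hence $\varepsilon_j\ge1/(2N)$, and the condition on $\delta$ holds.

By induction, the output of phase $j$ has expected error at most $C\varepsilon_j$. The total regret of this phase is therefore at most $Cn/d_*(\varepsilon_j)$. Cutting the last phase short cannot increase its total regret.

We may assume that $n$ exceeds an absolute constant, since otherwise the number of phases is bounded. Then $K\le4(2n^3)^{1/8}\le\sqrt n/16$ in every phase. By (8) and (9), each phase with

$$j\ge j_0:=C(\ln\ln m+\ln\ln n+\ln\kappa)$$

is fine and has $d\ge cj/\ln\ln m$. The total regret is thus at most

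$$Cn\Big(j_0+\ln\ln m\sum_{j\le\log_2(2N)}\frac1j\Big)\le Cn(\ln\ln m\cdot\ln\ln N+\ln\kappa).$$

This proves the theorem for $Q=\mathbb R^n$.

Now let $Q$ be the ball of radius 3. A query can leave $Q$ only if $\|u\|>2\sqrt n$, which has probability at most $2e^{-n/2}$ per day. If this is about to happen, let both partners stay at $0$ from then on. The total regret increases by at most $N^2e^{-n/2}\le C$. ∎

Theorems 1 and 2 give (2). For the final error at polynomially small accuracy, the same proofs give bounds that match up to constants.

**Corollary.** *Fix $a\in(0,1/2]$ and let $\delta=0$. As $n\to\infty$, the least number of days needed to output a point with expected error at most $n^{-a}M^2/\gamma$ for every $f\in\mathcal F(n,1)$, using values only, has order $n^{1+a}/\ln n$. The constants depend only on $a$.*

*Proof.* For the upper bound, run the phases until $C\varepsilon_j\le n^{-a}$. Those with $\varepsilon_j\ge n^{-a/2}$ take $O(n^{1+a/2})$ days in total. For large $n$ the remaining phases are fine, with $p=O_a(1)$ and $d\ge c_a\ln n$. Their durations sum to $O_a(n^{1+a}/\ln n)$.

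For the lower bound, use (3) with the largest $J$ such that $1000k_J<n^a$, and regard the output as one more query. Since $M^2/\gamma=4$ there, (5) shows that at least $T_J\ge cn^{1+a}/\ln n$ days are necessary. ∎
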